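# Tight Query Bounds for Diagonally Dominant Systems of Given Density and Applications to the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\in\mathbb R^{n\times n}$ satisfy $|S_{vv}|\ge 1+\sum_{x\ne v}|S_{vx}|$, and let $\|b\|_\infty\le1$. Feng, Li and Peng estimate a coordinate of $S^{-1}b$ to additive error $\varepsilon$ with $O((W+1)/\varepsilon^2)$ expected queries, where $W$ is the maximum weighted degree. They show that linear dependence on $W$ is needed in the worst case. We determine how far this bound improves when the maximum average degree $\rho$ is taken into account. For $3\le\rho\le W$, sufficiently small $\varepsilon$ and $n\ge(\rho/\varepsilon)^4$, the query complexities for symmetric and general matrices are respectively
$$\Theta\Big(\varepsilon^{-2}\min\Big\{W,\ \rho+\frac{\log n}{\log(2+(\log n)/\rho)}\Big\}\Big)\quad\text{and}\quad\Theta\Big(\varepsilon^{-2}\min\Big\{W,\ \frac{\rho\log n}{\log\log n}\Big\}\Big).$$
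Both are attained by the unmodified Feng–Li–Peng estimator.

For a small constant error, we also prove lower bounds for arbitrary prescribed graphs. They imply that the estimator is optimal within $O(\log\log n)$ for Friedkin–Johnsen opinions on every subgraph-closed class of unweighted undirected graphs. At this accuracy, the complexity is $\Theta(\log n/\log\log n)$ on planar graphs. On graphs excluding a fixed connected subgraph $F$ that contains a cycle, it is $\Theta(\mathrm{ex}(n,F)/n)$, where $\mathrm{ex}$ is the Turán number.

## 1 Introduction

Diagonally dominant (DD) linear systems describe electrical potentials, PageRank scores and equilibria of opinion dynamics. When a single coordinate of the solution is wanted, most of the input can often be left unread. Andoni, Krauthgamer and Pogrow [1] proved this for well-conditioned symmetric systems. Neumann, Dong and Peng [16] applied their solver to the Friedkin–Johnsen (FJ) model [13].

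Feng, Li and Peng [12] gave a simple random-walk algorithm, which we call the *FLP estimator*, for strictly DD systems with arbitrary signs. Their query bound is linear in the largest diagonal entry, and they prove a matching lower bound for constant error. For the FJ model, both bounds are linear in the maximum weighted degree $W$.

Their hard instance gets its large degrees by putting weight $\sqrt n$ on every edge of an expander. The networks in their experiments are unweighted, and in sparse unweighted networks large degrees are confined to a few hubs. On a planar graph with one large hub, their upper bound is not sublinear, and their lower bound does not apply.

This leaves two questions. How much can the *bound* be improved on such inputs? Is there a natural family of graphs on which the *algorithm* can be improved? We show that the bound can drop from $n$ to $\log n/\log\log n$, while the algorithm stays optimal, or nearly so, under much stronger promises than a bound on $W$.

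### 1.1 Main results

**The problem and computational model.** For $v\ne x$ put $w_{vx}=|S_{vx}|$, and let $d_v=\sum_{x\neq v} w_{vx}$. The matrix is *$\delta$-DD* if $|S_{vv}|\ge\delta+d_v$ for every $v$. Its graph has an arc $v\to x$ whenever $w_{vx}>0$. We use the oracle of [12]:

- A *vertex query* at $v$ reveals $S_{vv}$, $b_v$, $d_v$ and the number of out-neighbors.
- A *neighbor query* reveals a specified position of the adjacency list of $v$.
- A *random walk query* at $v$ reveals $(x,S_{vx})$ with probability $w_{vx}/d_v$.

Given $u$, an algorithm must estimate $z^*_u=(S^{-1}b)_u$ within $\varepsilon$ with probability at least $2/3$. Truncation and the median trick make expected and worst-case query complexity equal up to a constant factor.

We take $\delta=1$ and $\|b\|_\infty\le1$. For general $\delta>0$ and $b$, replace $W,\rho,\varepsilon$ below by $W/\delta$, $\rho/\delta$, $\varepsilon\delta/\|b\|_\infty$. Throughout, $\varepsilon_0=10^{-6}$. Constants are not optimized.

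**Definition 1.1.** The *maximum degree* and the *density* of $S$ are
$$W(S)=\max_v d_v,\qquad \rho(S)=\max_{U\neq\emptyset}\frac1{|U|}\sum_{v,x\in U,\ v\ne x}w_{vx}.$$
An *$(n,W,\rho)$-system* is a $1$-DD system of dimension at most $n$ with $W(S)\le W$, $\rho(S)\le\rho$ and $\|b\|_\infty\le1$.

Always $\rho(S)\le W(S)$. For an unweighted undirected graph, the density is the maximum average degree of a subgraph. It is within a constant factor of the arboricity, and it is less than 6 for planar graphs. Define
$$\Lambda_{\rm sym}(n,\rho)=\rho+\frac{\ln n}{\ln(2+(\ln n)/\rho)},\qquad \Lambda_{\rm gen}(n,\rho)=\frac{\rho\ln n}{\ln\ln n}.$$

#### 1.1.1 Algorithmic result

**Theorem 1.2.** Let $n\ge16$, $1\le\rho\le W$ and $0<\varepsilon<1$. On every $(n,W,\rho)$-system and every query vertex, the FLP estimator makes $O(\varepsilon^{-2}\min\{W,\Lambda_{\rm gen}\})$ queries in expectation. If $w_{vx}=w_{xv}$ for all $v\ne x$, it makes $O(\varepsilon^{-2}\min\{W,\Lambda_{\rm sym}\})$.

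The estimator does not need to know $n$, $W$ or $\rho$.

#### 1.1.2 Lower bounds

Our main result is that both bounds are tight in all four parameters at once.

**Theorem 1.3.** Let $3\le\rho\le W$, $0<\varepsilon\le\varepsilon_0$ and $n\ge(\rho/\varepsilon)^4$.

1. Symmetric $(n,W,\rho)$-systems require $\Omega(\varepsilon^{-2}\min\{W,\Lambda_{\rm sym}\})$ queries.
2. General $(n,W,\rho)$-systems require $\Omega(\varepsilon^{-2}\min\{W,\Lambda_{\rm gen}\})$ queries.

The hard instances have $b_v\in\{0,\frac12,1\}$ and $S=I+L$, where $L$ is the Laplacian of an undirected or directed graph, respectively. If $W\ge3/\varepsilon^2$, the graphs are unweighted. If $\rho=3$, the graphs in part 1 are forests.

The next bound needs no specially designed graph. For a simple undirected graph $G$, let $\tau(G)$ be the expected number of moves of one FLP walk on $I+L_G$, maximized over the starting vertex. The estimator uses $O((1+\tau(G))/\varepsilon^2)$ queries. For a signing $\sigma\in\{\pm1\}^{E(G)}$, put $S_\sigma=I+D-A_\sigma$, where $D$ is the degree matrix and $A_\sigma$ is the signed adjacency matrix.

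**Theorem 1.4.** Let $G$ be any simple undirected graph, and let $\tau(G)^{-1/2}\le\varepsilon\le\varepsilon_0$. For some vertex $u$, estimating $(S_\sigma^{-1}\mathbf 1)_u$ with $G$ known and $\sigma$ unknown requires $\Omega(\tau(G)/\varepsilon^2)$ queries.

The restriction on $\varepsilon$ is necessary, since a clique has only $O(\tau^2)$ signs to read.

**Comparison to [12].** That paper proves $\Omega(W)$ for constant $\varepsilon$ and $W=\Theta(\sqrt n)$. Its instances have $\rho=\Theta(W)$, so they do not separate the two parameters. Theorems 1.2 and 1.3 show that density accounts for the hardness up to a sublogarithmic correction. The correction is additive for symmetric matrices and multiplicative in general.

#### 1.1.3 Applications to the Friedkin–Johnsen model

In the FJ model, a graph with innate opinions $b\in[0,1]^n$ has equilibrium opinions $z^*=(I+L)^{-1}b$. In this subsection, graphs are simple, unweighted and undirected.

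**Theorem 1.5.** Let $H$ be any graph with $\rho(H)\ge6400$. There are a vertex $u$, Boolean innate opinions, and a family of spanning subgraphs of $H$ with identical vertex degrees, on which estimating $z_u^*$ within $1/100$ requires $\Omega(\rho(H))$ queries.

Let $\mathcal G$ be a class closed under isomorphism and taking subgraphs. Among its graphs with at most $n$ vertices, let $\rho_{\mathcal G}(n)$ be the largest average degree, and let $Q_{\mathcal G}(n)$ be the query complexity of opinion estimation.

**Corollary 1.6.** Fix such a class $\mathcal G$ and a constant error $\varepsilon\in(0,\varepsilon_0]$.

1. If $\mathcal G$ omits some forest, then $Q_{\mathcal G}(n)=O(1)$.
2. Otherwise,
$$\Omega\Big(\rho_{\mathcal G}(n)+\frac{\log n}{\log\log n}\Big)\le Q_{\mathcal G}(n)\le O\big(\Lambda_{\rm sym}(n,\rho_{\mathcal G}(n))\big).$$

The FLP estimator attains both upper bounds. In particular, forests and planar graphs have complexity $\Theta(\log n/\log\log n)$. For a fixed connected graph $F$ containing a cycle, $F$-free graphs have complexity $\Theta(\mathrm{ex}(n,F)/n)$.

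For example, graphs without a 4-cycle have complexity $\Theta(\sqrt n)$. The two sides in part 2 agree up to a constant if $\rho_{\mathcal G}(n)\le(\log n)^{1-\Omega(1)}$ or $\rho_{\mathcal G}(n)=\Omega(\log n)$. Between these ranges they may differ by a factor $O(\log\log n)$, which we have not removed.

**Comparison to [17].** Sun, Sun, Zhou and Zhang observe that, from a *uniformly random* vertex of an undirected graph, the expected length of the FJ walk equals the average degree. Our upper bounds hold from every vertex. The lower bound for forests shows that a worst-case vertex costs more, whichever algorithm is used.

### 1.2 Technical overview

**Algorithm overview.** The FLP walk can be viewed as a continuous-time walk that runs for an exponential time of mean 1. Let $f_v$ be its expected time at $v$. In the symmetric case, we split edges by the ratio of the values of $f$ at their ends. Edges with ratio at most $K$ are crossed $O(K\rho)$ times in expectation, because the level sets of $f$ are sparse. The other edges contribute $\Omega(\log K)$ per expected crossing to an entropy bounded by $\log n$.

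**Proof overview of the lower bounds.** For Theorem 1.3, we attach about $\varepsilon^{-2}$ gadgets to the query vertex. Each hides an opinion at one of $k$ locations. A walk entering the gadget finds that opinion with constant probability, but a query tests at most two locations. Trees of large branching allow $k$ to exceed the density.

For Theorem 1.4, we show that on every unweighted graph the walk repeats only $O(1)$ edges in expectation. It is therefore sensitive to negative signs planted with probability about $1/\tau$.

In Theorem 1.5, the difficulty is that vertex queries reveal exact degrees, while $H$ may be very irregular. We two-color a dense subgraph so that it supports an exact circulation. Decomposing this circulation gives $\Omega(\rho)$ disjoint, degree-preserving ways to connect the two colors.

### 1.3 Other related work

Kwok, Wei and Yang [15] study asymmetric DD systems through a generalized spectral gap, and prove an $\Omega(1/\varepsilon)$ lower bound for error $\varepsilon\|z^*\|_\infty$. Cui, Wei and Yang [9] give nearly tight query bounds for single-pair PageRank and effective resistance. Instance optimality for PageRank is studied in [5, 18]. Arboricity is an established parameter in sublinear graph algorithms [11].

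Several of our tools are borrowed. Testing a Laplace equation against a logarithm belongs to the entropy method for random walks; see [4] and, for a close relative, [8]. Our level-set estimate is the one in Charikar's analysis of the densest-subgraph linear program [7]. The gadget reduction is a gap-majority composition of search problems, as in [3]. The circulation argument uses the linear-algebra step of Beck and Fiala [2] and equitable decomposition in the style of de Werra [10].

## 2 Preliminaries

Let $(\xi_t)_{t\ge0}$ jump from $v$ to $x$ at rate $w_{vx}$. Let $\zeta$ be an independent exponential time of mean 1, and let $T$ count the jumps before $\zeta$. If $L$ is the Laplacian of the weights $w$, write $\Phi=(I+L)^{-1}$. Then $\Phi_{uv}$ is the expected time spent at $v$ before $\zeta$ when starting from $u$. It also equals $\Pr_u[\xi_\zeta=v]$. In particular, FJ opinions satisfy $z_u^*=\mathbb E_u[b_{\xi_\zeta}]$.

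**Fact 2.1 (Testing).** If a test identifies which of two distributions generated a transcript, with probability at least $0.66$ under each, then their Kullback–Leibler (KL) divergence is at least $0.2$.

Indeed, the total variation distance is at least $0.32$, and Pinsker's inequality applies. We include an algorithm's randomness in its transcript.

**Fact 2.2 (Flow integrality).** Every nonnegative circulation can be replaced by an integer circulation in which the flow on each arc, and the flow through each vertex, is the floor or ceiling of its original value.

The vertex version follows from the usual arc version by splitting vertices.

## 3 The Algorithm for DD Systems

One sample of the FLP estimator is produced as follows.

1. Start with $v=u$ and $s=1$.
2. With probability $1-d_v/|S_{vv}|$, return $s\cdot\mathrm{sgn}(S_{vv})\,b_v/(|S_{vv}|-d_v)$.
3. Otherwise obtain $x$ by a random walk query, multiply $s$ by $\mathrm{sgn}(-S_{vv}S_{vx})$, set $v=x$, and go to step 2.

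The sample lies in $[-1,1]$ and has mean $z^*_u$ [12, Lemma 3.1]. The estimator averages $O(\varepsilon^{-2})$ samples. Since the stopping probability is at least $1/(1+d_v)$, the number of moves in a sample is stochastically dominated by $T$.

**Lemma 3.1.** Consider an $(n,W,\rho)$-system with $n\ge16$ and $\rho\ge1$. From every starting vertex:

1. if the weights are symmetric, then $\mathbb ET\le K\rho+2\ln n/\ln K$ for all $K\ge3$;
2. in general, $\mathbb ET\le(1+4\rho)(J+2)$, where $J=\min\{j:j!\ge n\}$.

The proof is in Appendix A.

*Proof of Theorem 1.2.* Each move costs $O(1)$ queries. Jump rates are at most $W$, so $\mathbb ET\le W$. Part 2 of the lemma gives $O(\Lambda_{\rm gen})$. For part 1, put $\beta=(\ln n)/\rho$ and $K=3+\sqrt\beta$. Then $\ln K\ge\frac12\ln(2+\beta)$ and $K=O(1+\beta/\ln(2+\beta))$, which gives $O(\Lambda_{\rm sym})$. ∎

## 4 The Lower Bounds

### 4.1 Hard instances of given density

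**Definition 4.1.** A *$k$-gadget* is a family of unweighted graphs or digraphs with innate opinions, indexed by $(h,\sigma)\in[k]\times\{\pm1\}$. The members share a vertex set and an *entry* vertex $o$. Each has a *target* set $R$, and the following conditions hold.

- **(G1)** Target vertices have opinion $(1+\sigma)/2$. All other vertices reachable from $o$ have opinion $1/2$. The graphs indexed by $(h,+1)$ and $(h,-1)$ are isomorphic by a map preserving the entry and the target.
- **(G2)** The walk from $o$ satisfies $\int_0^\infty e^{-2t}\Pr[\xi_t\in R]\,dt\ge p_*:=1/110$.
- **(G3)** Each oracle query can be simulated with at most two *probes*. A probe names $i\in[k]$ and learns whether $h=i$. If so, it also learns $\sigma$.

To *compose* a gadget, take $m=\lceil2/\varepsilon^2\rceil$ copies, each with its own index. Add a query vertex $u$ of opinion $1/2$. Join $u$ to every entry by an edge of weight $a$, where $a\in[1/m,1]$. For directed gadgets, use an arc out of $u$.

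**Lemma 4.2.** For $0<\varepsilon\le\varepsilon_0$, estimating $z_u^*$ within $\varepsilon$ on the composition of a $k$-gadget requires $\Omega(k/\varepsilon^2)$ queries.

The proof is in Appendix B.1. We use three gadgets. The *$r$-blow-up* of a graph replaces each vertex by $r$ copies, and each edge or arc by all $r^2$ edges or arcs between the copies.

**The switch gadget.** The vertices are $(c,\mathrm{left},i)$ and $(c,\mathrm{right},i)$, for $c\in\{0,\pm1\}$ and $i\in\mathbb Z_k$. They have opinion $(1+c)/2$. Let $\theta_h$ transpose $0$ and $\sigma$, and let $\theta_j$ be the identity for $j\ne h$. For each $j\in[k]$, join $(c,\mathrm{left},i)$ to $(\theta_j(c),\mathrm{right},i+j)$, at position $j$ of both lists. The entry has $c=0$, and the target is $\{c=\sigma\}$.

Reading list position $j$ takes one probe, and vertex queries take none. The first coordinate of the walk alternates between $0$ and $\sigma$ at rate 1. So the integral in (G2) is
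$$\int_0^\infty e^{-2t}\,\frac{1-e^{-2t}}2\,dt=\frac18.$$
The gadget has $6k$ vertices and is $k$-regular. Its composition has density at most $k+2$.

**The tree gadget.** Let $K\ge4$ and $r\ge1$ be integers, and put $k=\lfloor Kr/4\rfloor$. Take the $r$-blow-up of the complete $K$-ary tree with levels $0,\dots,k$. The entry is on level 0. The target is level $h$, and all edges from level $h$ to level $h+1$ are deleted. The target has opinion $(1+\sigma)/2$, and every other vertex has opinion $1/2$.

A query on level $i$ is determined by probes $i-1$ and $i$. Before the target, the walk's level has drift at least $(K-1)r$. On the target, its drift is $-r$. The expected level at time 1 is at most $k$, so
$$\frac{Kr}4\ \ge\ (K-1)r-Kr\int_0^1\Pr[\xi_t\in R]\,dt.$$
The last integral is therefore at least $1/2$, and the integral in (G2) is at least $e^{-2}/2$.

There are at most $2rK^k$ vertices. Charge each edge to its deeper end, and the edge from $u$ to the entry. Each vertex receives weight at most $r$, so the composition has density at most $2r$.

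**The chain gadget.** Again let $K\ge4$ and $r\ge1$. Take $r$ complete $K$-ary trees, each with $K$ levels and directed away from its root. Add an arc from every leaf of each tree to the root of the next. The leaves of the last tree point to one new vertex. This digraph has levels $0,\dots,k$, where $k=Kr$.

Take its $r$-blow-up, with the entry on level 0. Make level $h$ the target, delete the arcs leaving it, and assign opinions as in the tree gadget.

One probe determines any query. The time $t_R$ needed to reach the target satisfies
$$\mathbb Et_R\le r\Big(\frac{K-1}{Kr}+\frac1r\Big)\le2.$$
By Jensen's inequality, the integral in (G2) is $\frac12\mathbb Ee^{-2t_R}\ge\frac12e^{-4}\ge p_*$.

There are at most $r^2K^K$ vertices. Charge arcs leaving leaves to their tails, and all other arcs to their heads. Each vertex receives weight at most $2r$, so the composition has density at most $2r$.

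Condition (G1) is immediate for all three gadgets.

*Proof of Theorem 1.3.* Let $M=\min\{W,\Lambda\}$, where $\Lambda$ is $\Lambda_{\rm sym}$ or $\Lambda_{\rm gen}$ as appropriate. Take $a=1$ if $W\ge3/\varepsilon^2$, and $a=1/m$ otherwise. In both cases $d_u\le W$. We choose a gadget with $k=\Omega(M)$.

If $M\le32\rho$, use the switch gadget with $k=\lfloor\rho\rfloor-2\ge\rho/4$. The composition has density at most $\rho$, and its gadget vertices have degree at most $k+1\le W$.

Otherwise put $r=\lfloor\rho/2\rfloor$ and $K=\lfloor M/(8\rho)\rfloor\ge4$. Then $M/64\le Kr\le M/16$, so both the tree and chain gadgets have $k=\Omega(M)$. Their compositions have density at most $\rho$, and their gadget vertices have degree at most $(K+1)r\le W$.

For part 1, use the tree gadget. With $\beta=(\ln n)/\rho$, the inequality $M>32\rho$ implies $M\le2\ln n/\ln(2+\beta)$. Hence $K\le\beta$, and
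$$k\ln K\le\frac M{64}\ln(2+\beta)\le\frac{\ln n}{32}.$$
For part 2, use the chain gadget. Here $K\le\ln n/(8\ln\ln n)$, so $K^K\le n^{1/8}$.

In every case the gadget has at most $2\rho^2n^{1/8}$ vertices. The composition therefore has at most $1+6(\rho/\varepsilon)^2n^{1/8}\le1+6n^{5/8}\le n$ vertices. Lemma 4.2 gives the bound.

Finally, let $\rho=3$ in part 1. The switch gadget is then a matching, and the tree gadget has $r=1$. Both compositions are forests. ∎

### 4.2 Hard instances in a prescribed graph

For Theorem 1.4, we make each edge of $G$ negative independently, with one of two nearby probabilities of order $1/\tau(G)$. Appendix B.2 gives the analysis.

**Remark 4.3.** Theorem 1.4 also holds for the unsigned FJ model on the 2-lifts of $G$ (see [6]). For each edge $vx$ and $s=\pm1$, join $(v,s)$ to $(x,s\sigma_{vx})$, keeping the list order of $G$. Give $(v,s)$ the opinion $(1+s)/2$. The equilibrium at $(u,+1)$ is $(1+(S_\sigma^{-1}\mathbf1)_u)/2$, and each query reads at most one sign. Walks in the lift project to walks in $G$. Thus the complexity on 2-lifts of $G$ is $\Theta(\tau(G)/\varepsilon^2)$ whenever $\tau(G)^{-1/2}\le2\varepsilon\le\varepsilon_0$.

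Theorem 1.5 rests on the next lemma. Given a two-coloring of the vertices, call an edge *inner* if its ends have the same color, and *crossing* otherwise.

**Lemma 4.4.** Let $\rho(H)\ge6400$ and $d=\lfloor\rho(H)/160\rfloor$. There are disjoint nonempty vertex sets $X,Y$, a two-coloring of $X\cup Y$, and disjoint sets $C_1,\dots,C_d$ of edges of $H$ between $X$ and $Y$, such that:

1. each vertex $v$ has the same number $k_i(v)$ of inner and of crossing edges in $C_i$;
2. $|k_i(v)-k_j(v)|\le1$ for all $v,i,j$, and $k_i(x)\le1$ for $x\in X$;
3. each $C_i$ has at least $|X\cup Y|/3$ crossing edges.

Give the two colors opinions 0 and 1. Let $G_0$ consist of all inner edges in $C_1\cup\dots\cup C_d$. The other vertices of $H$ are isolated and have opinion 0. Form $G_i$ from $G_0$ by replacing the inner edges of $C_i$ with its crossing edges. By property 1, this can be done in place in every adjacency list. The hard family is $G_0,\dots,G_d$. Appendices B.3 and B.4 prove the lemma and the theorem.

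## A Omitted Proofs for the Algorithm

### A.1 Proof of Lemma 3.1, symmetric weights

Restrict to the component of the starting vertex $u$, and put $f_v=\Phi_{uv}>0$. Then $\sum_vf_v=1$, $(I+L)f=e_u$, and
$$\mathbb ET=\sum_{\{v,x\}}w_{vx}(f_v+f_x).$$
Taking the inner product of $Lf=e_u-f$ with $\ln f$ gives
$$\sum_{\{v,x\}}w_{vx}(f_v-f_x)\ln\frac{f_v}{f_x}=\ln f_u-\sum_vf_v\ln f_v\le\ln n.\tag{1}$$
Every term on the left is nonnegative. With $U_t=\{v:f_v>t\}$, we also have
$$\sum_{\{v,x\}}w_{vx}\min(f_v,f_x)=\int_0^\infty\sum_{\{v,x\}\subseteq U_t}w_{vx}\,dt\le\frac\rho2\int_0^\infty|U_t|\,dt=\frac\rho2.\tag{2}$$

Name the ends of each edge so that $f_v\ge f_x$. If $f_v\le Kf_x$, then $f_v+f_x\le2K\min(f_v,f_x)$. Otherwise, since $K\ge3$,
$$f_v+f_x\le2(f_v-f_x)\le\frac{2}{\ln K}(f_v-f_x)\ln\frac{f_v}{f_x}.$$
Multiply by $w_{vx}$, sum, and apply (1) and (2). ∎

### A.2 Proof of Lemma 3.1, general weights

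Every nonempty set $U$ contains a vertex whose total incoming and outgoing weight within $U$ is at most $2\rho$. Remove such vertices one at a time. Call an arc *up* if its head is removed after its tail, and *down* otherwise. Up-jumps occur at rate at most $2\rho$. The matrix $B$ of down-arc weights has column sums at most $2\rho$.

Divide time into epochs. An epoch ends at its first up-jump or after time $1/(2\rho)$, whichever comes first. In expectation, at most $2\rho$ epochs end before $\zeta$ for each of these two reasons. So at most $1+4\rho$ epochs begin before $\zeta$ in expectation.

Consider an epoch beginning at $v$. The probability that its first $j$ jumps follow a given path is at most the product of the path's weights times $(2\rho)^{-j}/j!$. Hence the probability of at least $j$ down-jumps is at most
$$\frac{(2\rho)^{-j}}{j!}\sum_x(B^j)_{vx}\le\frac n{j!},$$
because every column of $B^j$ sums to at most $(2\rho)^j$. Conditionally on the past, the expected number of jumps in the epoch is therefore at most
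$$1+\sum_{j\ge1}\min(1,n/j!)\le J+2.$$
Summing over the epochs that begin before $\zeta$ proves the claim. ∎

## B Omitted Proofs for the Lower Bounds

### B.1 Proof of Lemma 4.2

Let $\eta=16\varepsilon/p_*\le1/2$. Choose all gadget indices independently, with $h_j$ uniform in $[k]$. Under one distribution every $\sigma_j$ has mean $\eta$. Under the other, every $\sigma_j$ has mean $-\eta$.

**Separation of the solutions.** Let $\pi_j$ be the probability that the walk from $u$ is in the target of copy $j$ at time $\zeta$. By (G1), the numbers $\pi_j$ depend only on $h_1,\dots,h_m$, and
$$z_u^*-\frac12=\frac12\sum_j\pi_j\sigma_j.$$

The expected number of jumps from $u$ into any one copy before $\zeta$ is $\lambda=a\Phi_{uu}$. The walk leaves $u$ with probability $am/(1+am)\ge1/2$, so $m\lambda\ge1/2$.

Inside a copy, the walk returns to $u$ at rate at most 1. Thus, given its path within the copy, it has not returned by time $t$ with probability at least $e^{-t}$. By (G2), after each entry it stops in the target before returning with probability at least $p_*$. Consequently
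$$p_*\lambda\le\pi_j\le\lambda.$$

Fix $h_1,\dots,h_m$. The sum $\sum_j\pi_j\sigma_j$ has mean of absolute value at least $16\varepsilon m\lambda$, and variance at most $m\lambda^2$. By Chebyshev's inequality, it deviates from its mean by $8\varepsilon m\lambda$ or more with probability at most $1/(64\varepsilon^2m)\le1/128$.

So with probability at least $0.99$, the number $z_u^*-1/2$ has the sign of the bias and has absolute value at least $4\varepsilon m\lambda\ge2\varepsilon$. A correct algorithm therefore identifies the distribution with probability at least $0.66$.

**Distance between the transcripts.** An algorithm with $q$ queries is simulated with at most $2q$ probes. We may assume that no probe is repeated, and that a copy is never probed after its location has been found.

A probe preceded by fewer than $k/2$ probes to the same copy succeeds with conditional probability at most $2/k$. Every other success occurs in a copy receiving more than $k/2$ probes, and there are at most $4q/k$ such copies. The expected number of successes is thus at most $8q/k$.

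Whether a probe succeeds has the same conditional law under both distributions. A success reveals a fresh sign, which contributes KL divergence $\eta\ln\frac{1+\eta}{1-\eta}\le4\eta^2$. The chain rule and Fact 2.1 give $32\eta^2q/k\ge0.2$. Hence $q=\Omega(k/\varepsilon^2)$. ∎

### B.2 Proof of Theorem 1.4

Write $\tau=\tau(G)$, so $\tau\ge\varepsilon_0^{-2}$. Choose $u$ with $\mathbb E_uT=\tau$, and put $f_v=\Phi_{uv}$. By the unbiasedness of the FLP sample, $Z(\sigma):=(S_\sigma^{-1}\mathbf1)_u$ is the expected product of the signs traversed before $\zeta$.

**Few edges are repeated.** We first recall the known bound
$$\Phi_{xv}\le\Phi_{vv}\le\frac2{d_v+2}\tag{3}$$
(see [17]). The first inequality is the strong Markov property. For the second, the vector $y=\Phi e_v$ satisfies
$$y_v=y^\top(I+L)y\ge y_v^2+\sum_{x\sim v}\big(y_x^2+(y_v-y_x)^2\big)\ge(1+d_v/2)\,y_v^2.$$

Let $T'$ count the jumps before $\zeta$ that use a previously traversed edge. After a jump from $x$ to $v$, the expected number of later traversals of that edge is $\Phi_{vv}+\Phi_{vx}$. This is at most $4/(d_v+2)$ by (3) and the symmetry of $\Phi$. The expected number of arrivals at $v$ is at most $(1+d_v)f_v$. Summing over $v$ gives $\mathbb ET'\le4$.

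**Many edges are used an odd number of times.** By the Markov property and the maximality of $\tau$,
$$\mathbb E\binom T2=\sum_{i\ge1}\mathbb E\big[(T-i)\mathbf 1_{T\ge i}\big]\le\tau^2.$$
Thus $\mathbb ET^2\le3\tau^2$, and the Paley–Zygmund inequality gives $\Pr[T\ge\tau/2]\ge1/12$.

Let $N$ count the edges traversed an odd number of times. Then $T-2T'\le N\le T$. Applying Markov's inequality to $T$ and $T'$ yields
$$\Pr[\tau/4\le N\le48\tau]\ge\frac1{12}-\frac1{48}-\frac{32}\tau\ge\frac1{24}.\tag{4}$$

**The two distributions.** Make each edge negative independently with probability $p\le1/(200\tau)$. The mean of $Z$ is $g(p)=\mathbb E(1-2p)^N$. On the event in (4), we have $(1-2p)^{N-1}\ge1/2$. Therefore
$$-g'(p)=\mathbb E\big[2N(1-2p)^{N-1}\big]\ge\tau/96.$$
Take $p_0=1/(400\tau)$ and $p_1=p_0+768\varepsilon/\tau\le2p_0$. Then $g(p_0)-g(p_1)\ge8\varepsilon$.

The edge $vx$ is traversed with probability at most $f_v+f_x$. Changing its sign thus changes $Z$ by at most $2(f_v+f_x)$. The Efron–Stein inequality and (3) give
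$$\mathrm{Var}\,Z\le4p\sum_{vx\in E}(f_v+f_x)^2\le8p\sum_vd_vf_v^2\le16p\le0.08\,\varepsilon^2.$$
So $|Z-g(p)|<3\varepsilon$ with probability at least $0.99$. A correct algorithm distinguishes $p_0$ from $p_1$ with probability at least $0.66$.

Each query reveals at most one new sign. Its KL divergence is at most
$$\frac{(p_1-p_0)^2}{p_0(1-p_0)}=O(\varepsilon^2/\tau).$$
By the chain rule and Fact 2.1, $\Omega(\tau/\varepsilon^2)$ queries are needed. ∎

### B.3 Proof of Lemma 4.4

**An unbalanced bipartite subgraph.** Write $\rho=\rho(H)$. A maximum cut of a densest subgraph has average degree at least $\rho/2$. It therefore contains a bipartite subgraph of minimum degree at least $\rho/4$. Call its sides $X_0,Y_0$, with $|X_0|\ge|Y_0|$.

Independently give each vertex of $Y_0$ color $+1$ with probability $1/20$, color $-1$ with probability $1/20$, and no color otherwise. Let $Y$ be the set of colored vertices. Let $X$ consist of the vertices of $X_0$ with at least $d$ neighbors of each color.

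A vertex of $X_0$ has at least $\rho/80\ge2d$ neighbors of each color in expectation. By Chebyshev's inequality, it lies outside $X$ with probability at most $640/\rho\le0.1$. Markov's inequality gives
$$\Pr[|X|<|X_0|/2]\le0.2,\qquad\Pr[|Y|>|Y_0|/4]\le0.4.$$
Fix an outcome avoiding both events. Then $|X|\ge2|Y|>0$. At each $x\in X$, keep exactly $d$ edges to each color. Adjacency below refers to these edges.

**An exact circulation.** Let $s$ be a vertex of the nonempty polytope
$$\Big\{s\in[-1,1]^X:\ \sum_{x\sim y}s_x=0\ \text{ for all }y\in Y\Big\}.$$
There are only $|Y|$ equations, so $X^*=\{x:|s_x|=1\}$ satisfies
$$|X^*|\ge|X|-|Y|\ge|X\cup Y|/3.$$

Color $x\in X$ with $+1$ if $s_x\ge0$, and with $-1$ otherwise. Direct inner edges from $X$ to $Y$, and crossing edges from $Y$ to $X$. Put flow $|s_x|$ on every edge at $x$.

At $x$, inflow and outflow both equal $d|s_x|$. At a vertex $y$ of color $c$, inflow minus outflow is $c\sum_{x\sim y}s_x=0$. So this is a circulation. Fact 2.2 rounds it to a $0/1$ circulation whose support $C$ contains every edge at $X^*$. Let $\Delta(v)$ be the out-degree of $v$ in $C$. Then $\Delta\le d$ on $X$, with equality on $X^*$.

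**Decomposition.** For $j=d,d-1,\dots,1$, put flow $1/j$ on each remaining arc of $C$. Round it by Fact 2.2, and remove the resulting support $C_j$.

We claim that, when $j$ parts remain to be chosen, the remaining out-degree of $v$ lies between $j\lfloor\Delta(v)/d\rfloor$ and $j\lceil\Delta(v)/d\rceil$. This holds for $j=d$. At either end of the interval, the flow through $v$ is an integer and is not changed by rounding. At an interior integer point, both possible roundings preserve the claim.

Hence $C_i$ has equal in-degree and out-degree at $v$, and this number $k_i(v)$ is the floor or ceiling of $\Delta(v)/d$. At each vertex, the inner edges point one way and the crossing edges point the other. This proves properties 1 and 2. Property 3 follows because $k_i=1$ on $X^*$. ∎

### B.4 Proof of Theorem 1.5

In $G_0$, the equilibrium is $b$. Fix $i\ge1$, and let $z$ and $L$ be the equilibrium and Laplacian of $G_i$. Put
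$$\gamma_v=|z_v-b_v|,\qquad \mathcal E=\sum_v\gamma_v^2+z^\top Lz.$$
Since $Lz=b-z$, we have $\mathcal E=b^\top(b-z)$ and $\mathbf1^\top(b-z)=0$. As $b$ is Boolean and $0\le z\le1$, it follows that
$$\sum_v\gamma_v=2\mathcal E.\tag{5}$$

**The energy is large.** A vertex $y\in Y$ has $k_i(y)$ crossing edges in $G_i$. By property 2, it has at least $(d-1)(k_i(y)-1)$ inner edges. Every inner edge $xy$ satisfies $\gamma_y^2\le2\gamma_x^2+2(z_x-z_y)^2$, and every $x\in X$ has degree at most $d$. Therefore
$$\sum_{y\in Y}(k_i(y)-1)_+\,\gamma_y^2\le\frac2{d-1}\Big(d\sum_{x\in X}\gamma_x^2+z^\top Lz\Big)\le4\mathcal E.\tag{6}$$

Every crossing edge $xy$ satisfies $1\le3(\gamma_x^2+\gamma_y^2+(z_x-z_y)^2)$, and each $x\in X$ has at most one such edge. Summing over crossing edges, and using property 3 and (6), we get
$$\frac{|X\cup Y|}3\le3\Big(\sum_{x\in X}\gamma_x^2+\sum_{y\in Y}k_i(y)\gamma_y^2+z^\top Lz\Big)\le15\,\mathcal E.$$
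By (5), the average of $\gamma_v$ over $X\cup Y$ is at least $2/45$.

This holds for every $i$, so some fixed vertex $u$ has $\gamma_u\ge2/45$ on average over $i$. Since $\gamma_u\le1$, at least $d/45$ indices have $\gamma_u\ge1/45$. Call these indices *good*.

**Counting queries.** Implement a random walk query by reading a uniformly random list position. With common randomness, the runs on $G_0$ and $G_i$ agree until they read a position belonging to $C_i$.

For good $i$, no answer is within $1/100$ of both equilibria at $u$. The run on $G_0$ must therefore read a position of $C_i$ with probability at least $1/3$. Each position belongs to only one $C_i$. So the expected number of queries on $G_0$ is at least $d/135=\Omega(\rho(H))$. ∎

### B.5 Proof of Corollary 1.6

Suppose $\mathcal G$ omits a forest on $t$ vertices. Extend that forest to a tree on the same vertices. No $G\in\mathcal G$ contains this tree.

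Set $V_0=V(G)$, and let $V_{i+1}$ consist of the vertices of $V_i$ with at least $t$ neighbors in $V_i$. If $V_t$ were nonempty, we could embed the tree greedily, placing its vertices of depth $i$ in $V_{t-i}$. Thus $V_t=\emptyset$.

Give the vertices of $V_i\setminus V_{i+1}$ rank $i$. Jumps that do not decrease the rank occur at rate at most $t-1$, so there are at most $t-1$ of them before $\zeta$ in expectation. Every run of rank-decreasing jumps has length at most $t-1$. Hence $\mathbb ET\le(t-1)+t(t-1)<t^2$, which proves part 1.

Now suppose $\mathcal G$ contains all forests. Theorem 1.3 with $\rho=3$ and $W=n$ gives $\Omega(\log n/\log\log n)$ on unweighted forests. If $\rho_{\mathcal G}(n)<6400$, this is the whole lower bound. Otherwise, apply Theorem 1.5 to a densest member of $\mathcal G$ with at most $n$ vertices. Theorem 1.2 gives the upper bound.

Forests and planar graphs have bounded density, so their complexity is $\Theta(\log n/\log\log n)$. Finally, let $F$ be connected and contain a cycle. All forests are $F$-free, and disjoint unions of $F$-free graphs are $F$-free. The latter gives $\rho_{\mathcal G}(n)=\Theta(\mathrm{ex}(n,F)/n)$. Since $\mathrm{ex}(n,F)=\Omega(n^{1+c})$ for some $c=c(F)>0$ [14], this term dominates both bounds in part 2. ∎
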